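# Lifted convex merit functions with Lipschitz error bounds for monotone affine second-order cone complementarity problems with rational data

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (Math Meth Oper Res 64:495–519, 2006) studied two classes of merit functions for the second-order cone complementarity problem (SOCCP) and obtained Hölder error bounds under strong monotonicity. For every monotone affine SOCCP with rational data, we construct in polynomial time a smooth convex merit function in additional variables. It provides a Lipschitz error bound on bounded sets whenever a solution exists, and a global one when the solution set is also bounded. Strict feasibility, strict complementarity and uniqueness are not assumed, and only second-order cones of dimension at most four are used. The underlying theorem is that every homogeneous second-order cone system with rational data is the projection of another one, computable in polynomial time, which satisfies Hoffman's error bound. The constants in these bounds may be very large. We also answer in the negative Chen's question on the stationary points of his second class.

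**Keywords** Error bound · Extended formulation · Facial reduction · Jordan product · Merit function · Second-order cone

**AMS subject classifications** 90C25 · 90C31 · 90C33

## 1 Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ such that

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}$ is a product of second-order cones (SOC)

$$\mathcal K^m:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{m-1}\mid \|\bar x\|\le x_0\},\qquad \mathcal K^1=\mathbb R_+ .$$

We take $F$ and $G$ to be affine and *jointly monotone*, that is,

$$\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge\rho\|\zeta-\zeta'\|^2\qquad\forall\,\zeta,\zeta'$$

with $\rho=0$. If some $\rho>0$ is possible, they are *jointly strongly monotone*. The optimality conditions of the second-order cone program (SOCP)

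$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad Ax=b,\ x\in\mathcal K \tag{2}$$

give a problem of the first kind, but not of the second.

Besides interior-point methods (Monteiro and Tsuchiya 2000) and smoothing methods (Fukushima et al. 2002), one can solve (1) by minimizing a *merit function*, a nonnegative function whose zeros give the solutions (Chen and Tseng 2005). Following Luo and Tseng (1997) and Tseng (1998), Chen (2006) considered the two classes

$$f_{\rm LT}=\psi_0(\langle F,G\rangle)+\psi(F,G),\qquad \widehat{f_{\rm LT}}=\tfrac12\|(F\circ G)_+\|^2+\psi(F,G). \tag{3}$$

In (3), $(\cdot)_+$ is the projection onto $\mathcal K$, and $\psi_0$ vanishes on $(-\infty,0]$ and increases on $[0,\infty)$. The *Jordan product* is defined on each block by $x\circ y:=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x)$. Chen's examples of $\psi$ are the differentiable functions

$$\psi_1(x,y)=\tfrac12\|(-x)_+\|^2+\tfrac12\|(-y)_+\|^2,\qquad \psi_2(x,y)=\tfrac12\big\|\big((x^2+y^2)^{1/2}-x-y\big)_+\big\|^2 ,$$

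where powers refer to the Jordan product. Under joint strong monotonicity he proved error bounds such as $\tau\|\zeta-\zeta^*\|\le\widehat{f_{\rm LT}}(\zeta)^{1/4}$.

For linear programming much more is true. The squared residual $f$ of the optimality conditions is smooth and convex. By Hoffman (1952), it gives a *Lipschitz error bound*: the distance to its zero set is $O(f^{1/2})$. Hence the gradient method converges linearly on every solvable instance.

Two obstacles arise for second-order cones. The first is curvature. A smooth function of $(F(\zeta),G(\zeta))$ which is a convex merit function for all monotone affine problems cannot always have an error bound with exponent above $1/4$ (Proposition 3.1). The second class in (3) gives up convexity, and it can have stationary points which are not solutions (Proposition 3.2). This settles the question left open in Chen (2006, Sect. 3).

The second obstacle is degeneracy. The system

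$$z_{j+1}\ge z_j^2\quad(0\le j<N),\qquad z_N\le0$$

has only the solution $0$, yet it has points with $z_0=\theta$ and residual $\theta^{2^N}$. In general the Hölder exponent may be halved at each step of facial reduction (Sturm 2000; Luo and Sturm 2000).

We show that, for rational data, additional variables remove both obstacles without leaving the class of second-order cones. Every homogeneous SOC system with rational data is the projection of another one which satisfies Hoffman's bound and can be written down in polynomial time (Theorem 5.1). For the monotone affine SOCCP with rational data, this gives a smooth convex merit function with the following properties (Theorem 5.2). If a solution exists, the function has a Lipschitz error bound on bounded sets and the gradient method converges linearly from every point. Otherwise its infimum is positive. For strongly monotone, strictly complementary affine problems with real data, a much smaller construction suffices (Proposition 3.3).

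The closest earlier work concerns regularization and duality. Facial reduction (Borwein and Wolkowicz 1981) restores a Lipschitz bound, but it requires exact solutions of conic problems, and these can have exponential algebraic degree (Nie and Ranestad 2009). Ramana (1997) encoded facial reduction in an explicit exact dual for semidefinite programs; see also Pataki (2013). Whether this can be done for SOCP using second-order cones alone was asked by Pólik and Terlaky (2007) and recently settled by Hu (2026). These constructions repair the dual problem but give no Lipschitz error bound. Ours reformulates the constraints themselves and, for rational constraints, makes the ordinary dual exact (Corollary 5.1). For recent local linear convergence results under strict complementarity, see Li et al. (2026).

Several ideas in the proof are borrowed. Lemma 4.1 is Hu's construction for three-dimensional cones. Treating monomials as variables is the principle of moment relaxations (Lasserre 2001), whose SOC versions were developed by Ahmadi and Majumdar (2019). The usual moment matrices are not available here, since even the $3\times3$ semidefinite cone has no SOC representation (Fawzi 2019). Tarasov and Vyalyi (2008) simulated arithmetic by conic constraints. Proposition 4.1 is a deflation in the sense of Leykin et al. (2006); Kolmogorov et al. (2024) use other polynomial systems for degenerate semidefinite programs. Jarre and Rendl (2008) added a bilinear residual to a convex merit function to improve its growth, at the cost of convexity.

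Throughout, $x_i$ with $1\le i\le N$ denotes a block of a vector $x$, and $e$ is the vector whose blocks are all $(1,0,\dots,0)$. For a single block, $\det(x):=x_0^2-\|\bar x\|^2$. We write $\mathrm{Id}$ for an identity matrix, $C^\dagger$ for the Moore–Penrose inverse of $C$, and $\operatorname{ri}$ for the relative interior. The constant in $O(\cdot)$ may depend on the system under discussion, but never on the values of its variables.

## 2 Preliminaries

An *SOC system* is a homogeneous system $B\xi\in\mathcal K$, where $\mathcal K$ is a product of second-order cones. It is *rational* if $B$ is rational, and its *size* is then its bit length. Linear equations and inequalities are special cases. So is membership in

$$\mathcal P:=\{(t,a,s)\mid t\ge0,\ s\ge0,\ ts\ge a^2\},$$

because $(t,a,s)\in\mathcal P$ if and only if $(t+s,t-s,2a)\in\mathcal K^3$. For every $\beta\in\mathbb R$, the vector $(1,\beta,\beta^2)$ spans an extreme ray of $\mathcal P$, and

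$$s-2\beta a+\beta^2t\ge0\qquad\forall\,(t,a,s)\in\mathcal P. \tag{4}$$

The *residual* of the system is $r(\xi):=\|(-B\xi)_+\|=\operatorname{dist}(B\xi,\mathcal K)$. If a linear form is nonnegative on $\mathcal K$, its value at $B\xi$ is at least $-O(r)$. In particular, every equation of the system holds up to $O(r)$.

**Definition 2.1** An SOC system with solution set $\mathcal C$ is *regular* if $\operatorname{dist}(\xi,\mathcal C)=O(r(\xi))$ for all $\xi$. It *carries* a vector $\alpha\in\mathbb R^p$ if it is regular and the projection of $\mathcal C$ onto some of the variables $(t,z)\in\mathbb R\times\mathbb R^p$ is the ray $\mathbb R_+(1,\alpha)$.

A system which carries a vector carries each of its coordinates. To prove that a system carries $\alpha$, it suffices to find a solution $\xi^*$ with $(t,z)=(1,\alpha)$ such that $\xi=t\xi^*+O(r)$ and $t\ge-O(r)$ for all $\xi$. The first lemma says that carried numbers may be used as coefficients.

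**Lemma 2.1** *Let $\alpha_1,\dots,\alpha_p\in\mathbb R$ be carried by rational systems $\Sigma_1,\dots,\Sigma_p$. Let $\Sigma$ be the system $(B_0+\sum_j\alpha_jB_j)\xi\in\mathcal K$, with rational $B_j$ and residual $r$. From the $\Sigma_j$ and $B_j$ one can compute in polynomial time a rational system $\Sigma'$ in variables $(\xi,\omega)$, with residual $r'$, such that the following hold for all $(\xi,\omega)$.*

(a) $r(\xi)=O(r'(\xi,\omega))$.

(b) *Every solution $\tilde\xi$ of $\Sigma$ extends to a solution $(\tilde\xi,\tilde\omega)$ of $\Sigma'$ with $\|\omega-\tilde\omega\|=O(r'(\xi,\omega)+\|\xi-\tilde\xi\|)$.*

*Consequently the solution set of $\Sigma'$ projects onto that of $\Sigma$. If $\Sigma$ is regular, or carries a vector, then the same is true of $\Sigma'$.*

*Proof* For each $j$ and each coordinate $u$ of $\xi$, take two copies of $\Sigma_j$, with distinguished variables $(t^+,z^+)$ and $(t^-,z^-)$. Impose $t^+-t^-=u$, and replace the product $\alpha_ju$ in $\Sigma$ by $z^+-z^-$. This defines $\Sigma'$.

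Each copy is within $O(r')$ of a solution of $\Sigma_j$. Thus $z^+-z^-=\alpha_ju+O(r')$, which gives (a).

For (b), move each copy to a nearest solution. The defect $d=\tilde u-(t^+-t^-)$ is then $O(r'+\|\xi-\tilde\xi\|)$. Fix a solution of $\Sigma_j$ with $t=1$. Add $|d|$ times this solution to the first copy if $d\ge0$, and to the second copy otherwise. The result solves $\Sigma'$. □

**Lemma 2.2** *Let $x,y\in\mathcal K$ satisfy $x\circ y=\delta^2e$ with $\delta\ge0$, and $x+y\in\operatorname{int}\mathcal K$.*

(a) *If $y\circ u+x\circ v=0$, then $\langle u,v\rangle\le0$.*

(b) *If $\delta>0$, then $\det(x_i)\det(y_i)=\delta^4$ for every $i$.*

*Proof* It is enough to treat one block. Since $x_0\bar y+y_0\bar x=0$ and $x_0+y_0>0$, the vectors $\bar x,\bar y$ are linearly dependent. Hence the symmetric maps $L_x=x\circ(\cdot)$ and $L_y=y\circ(\cdot)$ commute. They are positive semidefinite, and their sum is positive definite. In a common orthonormal eigenbasis, the equation in (a) reads $b_ku_k+a_kv_k=0$ with $a_k,b_k\ge0$ and $a_k+b_k>0$. So $u_kv_k\le0$ for every $k$.

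If $\delta>0$, then $x_0>0$ and $y=\lambda(x_0,-\bar x)$ with $\lambda=y_0/x_0$. Therefore $\delta^2=\lambda\det(x)$ and $\det(y)=\lambda^2\det(x)$, which gives (b). □

Finally, we need a standard bound from real algebraic geometry. Put

$$\delta_k:=8^{-2^k},\qquad k=0,1,2,\dots$$

**Lemma 2.3** *There is an absolute integer constant $c_0$ with the following property. Let $T\subseteq\mathbb R$ be defined by an existential formula of bit length $s\ge2$, built from equations and inequalities of degree at most two with rational coefficients. If $T$ is disjoint from $(0,\varepsilon)$ for some $\varepsilon>0$, then $\delta_k\notin T$ for all $k\ge s^{c_0}$.*

*Proof* By quantifier elimination (Basu et al. 1996), $T$ is described by sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are at most $2^{s^{O(1)}}$, with an absolute constant in the exponent. By Cauchy's bound, their nonzero roots have absolute value at least $2^{-2^{s^{O(1)}}}$. Membership in $T$ is constant between $0$ and the smallest positive root. □

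## 3 The two classes and their lifting

We first show the limits of the functions (3). If $\psi=\psi_1$ and $\psi_0(t)=\frac12\max\{0,t\}^2$, then $f_{\rm LT}$ is convex for every monotone affine problem. The next proposition applies to all smooth functions with this property.

**Proposition 3.1** *Let $\mathcal K=\mathcal K^3$. Suppose that $\Psi:\mathbb R^3\times\mathbb R^3\to\mathbb R_+$ has a locally Lipschitz gradient and vanishes whenever $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Suppose also that $f=\Psi(F,G)$ is convex for all jointly monotone affine $F,G$. Take*

$$F(\zeta)=\zeta,\qquad G(\zeta)=\zeta-(0,2,0),$$

*so that $\zeta^*=(1,1,0)$ is the unique solution. Then there are points $\zeta^\theta\to\zeta^*$ with $\|\zeta^\theta-\zeta^*\|\ge\theta$ and $f(\zeta^\theta)=O(\theta^4)$ as $\theta\downarrow0$.*

*Proof* Let $\zeta^\theta=(\sqrt{1+\theta^2},1,\theta)$, $x=F(\zeta^\theta)$ and $y=G(\zeta^\theta)$. Then $x,y\in\mathcal K$ and $\langle x,y\rangle=2\theta^2$. Put

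$$s=\frac{2\langle x,y\rangle}{\|x\|^2+\|y\|^2}\in[0,1],\qquad u=x-sy,\qquad v=sx-y .$$

We have $\langle u,v\rangle=(1-s^2)\langle x,y\rangle\ge0$. Thus the mappings $\zeta\mapsto x+\zeta_0u$ and $\zeta\mapsto y+\zeta_0v$ are jointly monotone, and $\Psi$ is convex on the line through $(x,y)$ with direction $(u,v)$. It follows that

$$2\Psi(x,y)\le\Psi(2x-sy,\,sx)+\Psi(sy,\,2y-sx).$$

Both $\Psi$ and its gradient vanish at $(2x,0)$ and at $(0,2y)$. Hence the right-hand side is $O(s^2)=O(\theta^4)$. □

Chen (2006, Sect. 3) asked whether a stationary point of $\widehat{f_{\rm LT}}$ must be a solution when $\nabla G^{-1}\nabla F$ is positive definite, for a class of functions $\psi$ containing $\psi_1$ and $\psi_2$.

**Proposition 3.2** *Let $\mathcal K=\mathcal K^3$, $G(\zeta)=\zeta$, and $\psi=\psi_1$ or $\psi_2$. There is an affine $F$ with a symmetric positive definite Jacobian for which $\widehat{f_{\rm LT}}$ has a stationary point that does not solve the SOCCP.*

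*Proof* Let $x=(1,-6,7)$ and $y=(-1,6,7)$. Then $w:=x\circ y=(12,12,0)\in\mathcal K$, and

$$\langle y\circ w,\,x\circ w\rangle=\langle(60,60,84),(-60,-60,84)\rangle=-144 .$$

Let $u,v$ be the two partial gradients of $\frac12\|(\cdot\circ\cdot)_+\|^2+\psi$ at $(\theta x,\theta y)$. As $\psi$ is positively homogeneous of degree two,

$$u=\theta^3\,y\circ w+O(\theta),\qquad v=\theta^3\,x\circ w+O(\theta).$$

Fix $\theta$ so large that $\langle u,v\rangle<0$. Then

$$M=\mathrm{Id}-\frac{uu^{\mathrm T}}{\|u\|^2}-\frac{vv^{\mathrm T}}{\langle u,v\rangle}$$

is symmetric positive definite, and $Mu=-v$. For $F(\zeta)=\theta x+M(\zeta-\theta y)$ we get $\nabla\widehat{f_{\rm LT}}(\theta y)=Mu+v=0$, although $\theta y\notin\mathcal K$. □

The two classes can nevertheless be combined by treating the monomials in $F\circ G$ as variables. Equivalently, the unknown is a linear functional $E$ on the polynomials of degree at most two, whose coordinates are its values on the monomials. We write $t=E[1]$ and apply $E$ to vectors entrywise.

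Let $F,G$ be affine and jointly strongly monotone, and choose $\rho>0$ and a matrix $D$ with

$$\langle F(\zeta+h)-F(\zeta),G(\zeta+h)-G(\zeta)\rangle=\rho\|h\|^2+\|Dh\|^2. \tag{5}$$

Let $\ell$ range over the linear forms $\zeta_k\pm\zeta_l$, with $k=l$ allowed, and over the entries of $D\zeta$. For $\delta\ge0$ consider the SOC system

$$\begin{gathered}E[(1,\ell,\ell^2)]\in\mathcal P,\qquad E[F\circ G]=\delta^2te,\\ (E[F_i],p_i)\in\mathcal K^{n_i+1},\quad (E[G_i],q_i)\in\mathcal K^{n_i+1},\quad (p_i,\delta t,q_i)\in\mathcal P\qquad(1\le i\le N).\end{gathered} \tag{6}$$

The scalars $p_i,q_i$ are variables if $\delta>0$, and they are replaced by $0$ if $\delta=0$.

**Proposition 3.3** *Assume (5). Suppose that $x^*=F(\zeta^*)$ and $y^*=G(\zeta^*)$ lie in $\mathcal K$, with $x^*\circ y^*=\delta^2e$ and $x^*+y^*\in\operatorname{int}\mathcal K$. Then the solution set of (6) is a single ray, and (6) carries $\zeta^*$.*

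*Proof* If $\delta>0$, let $p_i^*=\det(x_i^*)^{1/2}$ and $q_i^*=\det(y_i^*)^{1/2}$. If $\delta=0$, let $p_i^*=q_i^*=0$. In both cases $p_i^*q_i^*=\delta^2$, by Lemma 2.2(b). Evaluation at $\zeta^*$, together with these numbers, solves (6).

Now take arbitrary values of the variables, with residual $r$. Clearly $t\ge-O(r)$. The vectors $(y_i^*,-q_i^*)$ and $(x_i^*,-p_i^*)$ belong to the self-dual cone $\mathcal K^{n_i+1}$. The form $(p,a,q)\mapsto q_i^*p-2\delta a+p_i^*q$ is nonnegative on $\mathcal P$. Hence

$$\begin{gathered}\langle E[F_i],y_i^*\rangle\ge q_i^*p_i-O(r),\qquad \langle x_i^*,E[G_i]\rangle\ge p_i^*q_i-O(r),\\ q_i^*p_i+p_i^*q_i\ge2\delta^2t-O(r).\end{gathered} \tag{7}$$

Let $h=\zeta-\zeta^*$, regarded as a vector of polynomials in $\zeta$. By (5),

$$\rho\|h\|^2+\|Dh\|^2=\langle F,G\rangle-\langle F,y^*\rangle-\langle x^*,G\rangle+N\delta^2 .$$

The leading entries of the blocks of $F\circ G$ add up to $\langle F,G\rangle$, so $E[\langle F,G\rangle]=N\delta^2t+O(r)$. Applying $E$ and using (7), we obtain

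$$\rho E[\|h\|^2]+E[\|Dh\|^2]\le O(r).$$

On the other hand, (4) with $\beta=\ell(\zeta^*)$ gives $E[\ell(h)^2]\ge-O(r)$ for each $\ell$. It follows first that $E[h_k^2]=O(r)$, and then, from $\ell=\zeta_k\pm\zeta_l$, that $E[h_kh_l]=O(r)$.

The polynomial $F\circ G-\delta^2e$ equals $Jh$ plus terms quadratic in $h$. Here $Jh=y^*\circ F'h+x^*\circ G'h$, and $F',G'$ are the linear parts of $F,G$. By Lemma 2.2(a) and (5), $J$ is nonsingular. Since $J\,E[h]=O(r)$, we get $E[h]=O(r)$. Thus $E$ is within $O(r)$ of $t$ times evaluation at $\zeta^*$.

If $\delta>0$, the first two inequalities of (7) now give $p_i\le tp_i^*+O(r)$ and $q_i\le tq_i^*+O(r)$. The third gives the reverse inequalities. □

Take $\delta=0$ and fix $t=1$. Then $\frac12r^2$ is a smooth convex merit function in $n(n+3)/2$ variables, with a unique minimizer and a global Lipschitz error bound. This covers the example in Proposition 3.1. In the proof, the inner product of the first class controls the second-order terms, and the Jordan product of the second class controls the first-order terms.

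The next lemma replaces monotonicity by the knowledge of an approximate root. Let $g:\mathbb R^p\to\mathbb R^q$ be a polynomial mapping of degree at most two. We call $z^*$ a *simple root* if $g(z^*)=0$ and the Jacobian $J$ of $g$ at $z^*$ is injective. Put

$$\sigma:=\min_{\|h\|_\infty=1}\|Jh\|_\infty>0 .$$

Let $\Lambda\ge1$ bound, for each component of $g$, the sum of the absolute values of its quadratic coefficients.

**Lemma 3.1** *Let $z^*$ be a simple root of $g$, and suppose that $\|c-z^*\|_\infty\le\eta$ and $0<4\Lambda\eta\le\sigma$. Then the following SOC system, whose unknown is a linear functional $E$ on the polynomials of degree at most three, carries $z^*$:*

$$E[g]=0,\qquad E[z_jg]=0,\qquad E\big[w\cdot(1,\ell,\ell^2)\big]\in\mathcal P. \tag{8}$$

*Here $w=\eta\pm(z_j-c_j)$ and $\ell=z_k\pm z_l$, for all $j,k,l$ and all choices of the signs.*

*Proof* Evaluation at $z^*$ solves (8). Take any $E$, with residual $r$, and let $h=z-z^*$ and $V=\max_{k,l}|E[h_kh_l]|$. Fix $j$ and write $w_\pm=\eta\pm(z_j-c_j)$. Since $w_++w_-=2\eta$, we have $t=E[1]\ge-O(r)$.

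By (4), $E[w(h_k\pm h_l)^2]\ge-O(r)$ for $w=w_+$ and for $w=w_-$. Hence

$$|E[wh_kh_l]|\le\tfrac12E[w(h_k^2+h_l^2)]+O(r).$$

Since $w_+-w_-=2(z_j-c_j)$, adding these two inequalities yields $|E[(z_j-c_j)h_kh_l]|\le\eta V+O(r)$. Therefore

$$|E[h_jh_kh_l]|\le2\eta V+O(r). \tag{9}$$

Next, $E[h_jg]=E[z_jg]-z_j^*E[g]=O(r)$. Expanding $g$ at $z^*$ and using (9), we find

$$\|J\,E[h_jh]\|_\infty\le2\Lambda\eta V+O(r).$$

Taking the maximum over $j$ gives $\sigma V\le\frac12\sigma V+O(r)$, so $V=O(r)$. By (9), the third-order terms are $O(r)$ as well. Finally, $E[g]=O(r)$ gives $E[h]=O(r)$. Thus $E$ is within $O(r)$ of $t$ times evaluation at $z^*$. □

**Lemma 3.2** *A rational SOC system carrying $(\delta_0,\dots,\delta_k)$ can be computed in time polynomial in $k$.*

*Proof* Apply Lemma 3.1 to the equations $z_0=1/8$ and $z_{j+1}=z_j^2$, with $c=0$ and $\eta=1/8$. Here $\Lambda=1$ and $\sigma\ge3/4$. □

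## 4 The minimal face as a simple root

In this section $B\xi\in\mathcal K$ is a rational system with $\mathcal K=(\mathcal K^3)^N$, and $L$ is the range of $B$. Let $\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_N$ be the smallest face of $\mathcal K$ containing $L\cap\mathcal K$, and fix $x^*\in L\cap\operatorname{ri}\mathcal F$. Each $\mathcal F_i$ is $\{0\}$, an extreme ray, or $\mathcal K^3$. Let $W$ be the span of $\mathcal F$, and let $P=\operatorname{diag}(P_1,\dots,P_N)$ be the orthogonal projector onto $W$.

Our aim is to prepare $P$ for Lemma 3.1 without computing it. Define the skew-symmetric maps

$$R(a,b,c):=(0,-c,b),\qquad R_\phi:=\operatorname{diag}(\phi_1R,\dots,\phi_NR)\quad(\phi\in\mathbb R^N).$$

For a unit vector $u\in\mathbb R^2$, the vectors $(1,u)$ and $R(1,u)$ form an orthogonal basis of the plane $(1,-u)^\perp$.

**Lemma 4.1** (cf. Hu 2026) *Both $W$ and $W^\perp$ are projections of the solution sets of rational SOC systems computable in polynomial time.*

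*Proof* For a convex cone $Y\subseteq\mathcal K$, the span of the smallest face containing $Y$ is

$$\{v\mid y\pm v\in\mathcal K\text{ for some }y\in Y\}.$$

Taking $Y=L\cap\mathcal K$ proves the assertion for $W$.

For $W^\perp$, let $\mathcal F^0=\mathcal K$ and define recursively

$$U_j=(\mathcal F^j)^\perp,\qquad Y_j=(L^\perp+U_j)\cap\mathcal K,\qquad \mathcal F^{j+1}=\mathcal K\cap Y_j^\perp .$$

By induction, every face $\mathcal F^j$ contains $L\cap\mathcal K$. Since $Y_j\supseteq U_j\cap\mathcal K$ and all faces of $\mathcal K$ are exposed, $\mathcal F^{j+1}\subseteq\mathcal F^j$.

If $\mathcal F^j\ne\mathcal F$, then $L$ misses $\operatorname{ri}\mathcal F^j$. Proper separation (Rockafellar 1970, Theorem 11.3) gives a vector of $L^\perp\setminus U_j$ in the dual cone of $\mathcal F^j$. That dual cone is $\mathcal K+U_j$, as one checks on each block. Hence $Y_j\not\subseteq U_j$, and so $\mathcal F^{j+1}\ne\mathcal F^j$. Each block can shrink at most twice. Therefore $\mathcal F^{2N}=\mathcal F$ and $U_{2N}=W^\perp$.

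Checking the three kinds of faces on each block, we also obtain

$$U_{j+1}=\{v+R_{(1,\dots,1)}v'\mid \exists\,y,\ \exists\,u\in U_j:\ B^{\mathrm T}(y-u)=0,\ y\pm v\in\mathcal K,\ y\pm v'\in\mathcal K\}.$$

This description uses $U_j$ only once, and $U_0=\{0\}$. So $U_{2N}$ has a description of polynomial size. □

Let $I_0$ be the set of indices $i$ for which $\mathcal F_i$ is a ray. For $I\subseteq I_0$, let $W(I)$ be obtained from $W$ by replacing the line $\mathbb Rx_i^*$ by the tangent plane $\operatorname{span}\{x_i^*,Rx_i^*\}$ for each $i\in I$. Let $\Phi(I)$ be the linear space of vectors $\phi\in\mathbb R^N$ which vanish outside $I$ and satisfy

$$R_\phi(L\cap W)\subseteq L+W,\qquad R_\phi(L\cap W(I))\subseteq L+W(I). \tag{10}$$

Define $I_{j+1}\subseteq I_j$ as the union of the supports of the vectors in $\Phi(I_j)$.

**Lemma 4.2** $I_N=\emptyset$.

*Proof* Otherwise $I_{j+1}=I_j=:I\ne\emptyset$ for some $j$, and a generic $\phi\in\Phi(I)$ has support exactly $I$. By the first inclusion in (10), there is $x'\in L\cap(R_\phi x^*+W)$, and $x'\in W(I)$. Since $R_\phi W\subseteq W(I)$, the second inclusion gives

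$$x''\in L\cap\big(R_\phi^2x^*+W(I)\big).$$

For $i\in I$ write $x_i^*=\lambda(1,u)$ with $\lambda>0$ and $\|u\|=1$. Then $R^2x_i^*=\lambda(0,-u)$, so

$$\langle x_i'',(1,-u)\rangle=\lambda\phi_i^2>0 .$$

The vector $(1,-u)$ is the gradient of $x_0-\|\bar x\|$ at $x_i^*$. Hence $x_i^*+\varepsilon x_i''\in\operatorname{int}\mathcal K^3$ for small $\varepsilon>0$. For $i\notin I$, the block $x_i''$ lies in the span of $\mathcal F_i$, so $x_i^*+\varepsilon x_i''\in\mathcal F_i$ for small $\varepsilon$. Thus $x^*+\varepsilon x''$ belongs to $L\cap\mathcal K$ but not to $\mathcal F$, a contradiction. □

The sets $I_j$ are obtained from $P$ by linear algebra. To record this computation, we use a *program* whose inputs are the entries of $P_1,\dots,P_N$. Each step introduces a rational constant, the sum or product of two earlier numbers, or the entries of $C^\dagger$ for a matrix $C$ of earlier numbers. After a step of the last kind, the program also computes $CC^\dagger$ and $C^\dagger C$.

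Let $\tau_i=\operatorname{tr}P_i\in\{0,1,3\}$, and let $\chi^j$ be the indicator vector of $I_j$. Then $\chi_i^0=\tau_i(3-\tau_i)/2$. If $I\subseteq I_0$ has indicator vector $\chi$, the projector $P^I$ onto $W(I)$ has the blocks

$$P_i^I=P_i+2\chi_iRP_iR^{\mathrm T}. \tag{11}$$

Put $C_I=(\mathrm{Id}-P^I)B$. Then $L\cap W(I)=B(\ker C_I)$. Moreover, $v\in L+W(I)$ if and only if $(\mathrm{Id}-P^I)v$ lies in the range of $C_I$. So the second inclusion in (10) is the linear equation

$$(\mathrm{Id}-C_IC_I^\dagger)(\mathrm{Id}-P^I)R_\phi B(\mathrm{Id}-C_I^\dagger C_I)=0,$$

and the first is the same equation with $I=\emptyset$. Together with $(1-\chi_i^j)\phi_i=0$, these equations present $\Phi(I_j)$ as the kernel of a computed matrix $M_j$. If $\pi_i$ is the $i$th diagonal entry of the projector $\mathrm{Id}-M_j^\dagger M_j$, then $\chi_i^{j+1}=\pi_i\pi_i^\dagger$.

For $j=0,\dots,N-1$, these formulas form a program which can be written down from $B$ in polynomial time. Let $z^*$ be the list of all numbers in it, including the inputs.

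**Proposition 4.1** *One can compute from $B$, in polynomial time, a mapping $g$ of degree at most two with rational coefficients which has $z^*$ as a simple root.*

*Proof* Take one unknown for each entry of $z^*$, and impose the following equations.

(i) $P_i=P_i^{\mathrm T}$, $P_i^2=P_i$ and $12(P_i)_{00}=\tau_i(7-\tau_i)$, where $(P_i)_{00}$ is the upper left entry.

(ii) $(\chi_i^j)^2=\chi_i^j$ for all $i,j$.

(iii) The defining equation of every constant, sum and product.

(iv) For each step $H=C^\dagger$, the Penrose equations: $CHC=C$, $HCH=H$, and the symmetry of $CH$ and $HC$.

The equations in (iv) have degree at most two, because the entries of $CH$ and $HC$ are unknowns. All equations hold at $z^*$. For (i), note that $(P_i)_{00}$ equals $0,\frac12,1$ when $\tau_i$ equals $0,1,3$.

Let $\dot z$ lie in the kernel of the Jacobian at $z^*$, and denote its components by dots. From (i), $\dot P_i$ is symmetric and $\dot P_i=\dot P_iP_i+P_i\dot P_i$. This gives $\dot P_i=0$ if $P_i$ is $0$ or $\mathrm{Id}$.

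If $P_i=aa^{\mathrm T}$, where $a$ is a unit vector on the boundary of $\mathcal K^3$, it gives $\dot P_i=ab^{\mathrm T}+ba^{\mathrm T}$ with $b\perp a$. Then $\dot\tau_i=0$, and the last equation in (i) yields $b_0=0$. So $b$ is a multiple of $Ra$. Altogether,

$$\dot P=R_\phi P-PR_\phi$$

for some $\phi$ which vanishes outside $I_0$.

From (ii), $\dot\chi^j=0$. Let $I$ be $\emptyset$ or one of $I_0,\dots,I_{N-1}$. By (iii) and (11), $\dot P^I=R_\phi P^I-P^IR_\phi$. Hence, for $\xi\in\ker C_I$,

$$\dot C_I\xi=-(\mathrm{Id}-P^I)R_\phi B\xi .$$

Linearizing $C_IHC_I=C_I$ and applying the result to $\xi$ shows that $\dot C_I\xi$ lies in the range of $C_I$. Thus $R_\phi(L\cap W(I))\subseteq L+W(I)$.

Consequently, if $\phi$ vanishes outside $I_j$, then $\phi\in\Phi(I_j)$, and so $\phi$ vanishes outside $I_{j+1}$. By Lemma 4.2, $\phi=0$ and $\dot P=0$.

The remaining components of $\dot z$ vanish by induction along the program. This is clear for the steps in (iii). For (iv), suppose $\dot C=0$. Then $C\dot HC=0$, so the symmetric matrices $C\dot H$ and $\dot HC$ have square zero and therefore vanish. Hence $\dot H=\dot HCH+HC\dot H=0$. □

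We also need a convex description of $z^*$. No error bound is required of it.

**Proposition 4.2** *One can compute from $B$, in polynomial time, rational $D,b,Z$ and a product $\widetilde{\mathcal K}$ of copies of $\mathcal K^1$ and $\mathcal K^3$ such that*

$$X:=\{x\in\widetilde{\mathcal K}\mid Dx=b\}$$

*is nonempty and $Zx=z^*$ for every $x\in X$.*

*Proof* Say that an SOC system *marks* $\alpha_1,\dots,\alpha_p$ if it has triples of variables $T_1,\dots,T_p$ with two properties: every solution has $T_j\in\mathbb R_+(1,\alpha_j,\alpha_j^2)$ for all $j$, and some solution has all $T_j\ne0$.

Suppose that a rational system $\Sigma$ marks the $\alpha_j$. Let $\Sigma^+$ be a system in new variables whose coefficients are rational affine functions of the $\alpha_j$. We append $\Sigma^+$ to $\Sigma$, replacing each product $\alpha_ju$ by a new variable $v$ subject to

$$T_j\pm(u,v,w)\in\mathcal P, \tag{12}$$

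where $w$ is also new. As $T_j$ lies on an extreme ray, (12) forces $v=\alpha_ju$. Conversely, any solution of $\Sigma^+$ extends to the combined system: take a large multiple of a solution of $\Sigma$ with all $T_j\neq0$. The combined system is therefore rational, and it marks the $\alpha_j$ as well as the numbers marked by $\Sigma^+$. No copy of $\Sigma$ has been made.

Suppose next that the graph of a matrix $H$ is a projection of the solution set of such a system $\Sigma^+$. Two copies of it mark the entry $H_{kl}$, through the triple $(t,a,s)$ with

$$t\ge0,\qquad a=(H(t\epsilon_l))_k,\qquad s=(H(a\epsilon_l))_k ,$$

where $\epsilon_l$ is the $l$th coordinate vector.

This applies to the inputs and to every step of the program.

- The relation $v=Pu$ means $v\in W$ and $u-v\in W^\perp$, so Lemma 4.1 applies.
- Multiplication by a rational constant, or by $\alpha+\beta$, is one linear equation.
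- The relation $v=\alpha\beta u$ means $w=\alpha u$ and $v=\beta w$ for some $w$.
- The relation $v=C^\dagger u$ means $v=C^{\mathrm T}w$, $w'=Cv-u$ and $C^{\mathrm T}w'=0$ for some $w,w'$.

Each step adds polynomially many constraints, so we obtain a rational system of polynomial size which marks all entries of $z^*$. Append the equation $z=tz^*$ in the same way, and then impose $t=1$. The resulting inhomogeneous system is feasible, and $z=z^*$ in all its solutions. Introducing slack variables and writing free variables as differences of nonnegative ones gives the stated form. □

## 5 Error bounds and level sets

We now combine the results of Sects. 3 and 4.

**Theorem 5.1** *There is a polynomial-time algorithm which, given a rational SOC system $B\xi\in\mathcal K$ with solution set $\mathcal C$, returns a rational SOC system $B'(\xi,\omega)\in\mathcal K'$ with solution set $\mathcal C'$ such that the following hold.*

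(a) *Every factor of $\mathcal K'$ has dimension at most four.*

(b) *$\mathcal C$ is the projection of $\mathcal C'$.*

(c) *There is $\kappa>0$ such that*

$$\operatorname{dist}((\xi,\omega),\mathcal C')\le\kappa\,\big\|\big(-B'(\xi,\omega)\big)_+\big\|\qquad\forall\,(\xi,\omega).$$

*Proof* We may assume that $\mathcal K=(\mathcal K^3)^N$. Indeed, a smaller block can be padded with zeros. In a larger block, the last two coordinates $a,a'$ can be replaced by a new variable $w$ with $(w,a,a')\in\mathcal K^3$, and this can be repeated. The new variables lie between $0$ and the leading coordinate of the block.

Let $z^*,g,D,b,Z,\widetilde{\mathcal K},X$ be as in Propositions 4.1 and 4.2. Let $\sigma$ and an integer $\Lambda$ be as in Lemma 3.1, and let $m$ be the number of factors of $\widetilde{\mathcal K}$.

*Step 1: An approximation of $z^*$.* For $\delta>0$, consider

$$x,y\in\widetilde{\mathcal K},\qquad y=D^{\mathrm T}(Dx-b)+\delta x,\qquad x\circ y=\delta^2e. \tag{13}$$

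The coercive function

$$\tfrac12\|Dx-b\|^2+\tfrac\delta2\|x\|^2-\tfrac{\delta^2}2\sum_i\log\det(x_i)$$

has a minimizer $x(\delta)$ on $\operatorname{int}\widetilde{\mathcal K}$, and its optimality condition gives (13).

Fix $\tilde x\in X$. Any solution of (13) has $\langle x,y\rangle=m\delta^2$ and $\langle\tilde x,y\rangle\ge0$. Hence

$$\|Dx-b\|^2+\delta\langle x,x-\tilde x\rangle\le m\delta^2 .$$

As $\delta\downarrow0$, these solutions stay bounded and $Dx-b\to0$. All their limit points lie in $X$, so $Zx\to z^*$.

*Step 2: The parameters.* Let $T_1$ be the set of $\eta>0$ for which there are $\tilde x\in X$ and $h$ with

$$\|h\|_\infty=1,\qquad\|g'(Z\tilde x)h\|_\infty<4\Lambda\eta .$$

Then $T_1=(\sigma/(4\Lambda),\infty)$. Lemma 2.3 gives a polynomially bounded integer $k$, computed from the length of this formula, such that $\eta:=\delta_k$ satisfies $4\Lambda\eta\le\sigma$.

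Let $T_2$ be the set of $\delta>0$ for which there are a solution of (13) and a point $\tilde x\in X$ with $\|Z(x-\tilde x)\|_\infty>\eta$. The number $\eta$ is defined by $k$ squarings, so this is again a formula of polynomial length. By Step 1, $T_2$ misses an interval $(0,\varepsilon)$. Lemma 2.3 gives a polynomially bounded $l$ such that $\delta:=\delta_l$ satisfies

$$\|Zx(\delta)-z^*\|_\infty\le\eta .$$

*Step 3: A rational system carrying $P$.* By Lemma 3.2, the numbers $\eta$, $\delta$ and $\delta^2=\delta_{l+1}$ are carried by rational systems of polynomial size.

Apply Proposition 3.3 to $F(x)=x$ and $G(x)=D^{\mathrm T}(Dx-b)+\delta x$, for which (5) holds with $\rho=\delta$. The system (6) carries $x(\delta)$, and its coefficients are rational affine functions of $\delta$ and $\delta^2$. By Lemma 2.1, we obtain a rational system which carries $x(\delta)$.

Next apply Lemma 3.1 with $c=Zx(\delta)$. The system (8) carries $z^*$, and its coefficients are rational affine functions of $x(\delta)$ and $\eta$. A second use of Lemma 2.1 gives a rational system which carries $z^*$, and hence the entries of $P$.

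*Step 4: The final system.* The system

$$B\xi\in\mathcal K,\qquad(\mathrm{Id}-P)B\xi=0 \tag{14}$$

has solution set $\mathcal C$. We claim that it is regular. Given $\xi$ with residual $r$, move it by $O(r)$ into the linear space $\{\xi\mid B\xi\in W\}$. On $W$, the distance to $\mathcal F$ is at most a constant times the distance to $\mathcal K$, as one sees on each block. So $B\xi$ is now within $O(r)$ of $\mathcal F$. Choose $\xi^*$ with $B\xi^*=x^*\in\operatorname{ri}\mathcal F$. Adding a suitable multiple $O(r)\xi^*$ produces a solution, which proves the claim.

A third use of Lemma 2.1, applied to (14), gives a rational system satisfying (b) and (c). Each of the three uses takes polynomial time. The only cones of dimension above three come from (6), and they have dimension four.

The algorithm does not compute $P$, $z^*$, $x(\delta)$, $\delta$ or $\eta$. It only writes down the rational systems which carry them. □

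**Theorem 5.2** *Let $F,G$ be jointly monotone affine mappings with rational coefficients, and let $S$ be the solution set of the SOCCP. One can compute in polynomial time a rational matrix $A'$, a rational vector $b'$, and a product $\mathcal K'$ of second-order cones of dimension at most four, such that the function*

$$f(w):=\tfrac12\|(-A'w-b')_+\|^2,\qquad w=(\zeta,\omega),$$

*with the projection taken onto $\mathcal K'$, and its zero set $S'$ have the following properties.*

(a) *$f$ is convex, its gradient is Lipschitz continuous, and $S$ is the projection of $S'$.*

(b) *If $S=\emptyset$, then $\inf f>0$.*

(c) *If $S\ne\emptyset$, there is $\tau>0$ such that*

$$\tau\operatorname{dist}(w,S')\le(1+\|w\|)f(w)^{1/2}\qquad\forall\,w .$$

(d) *If $S$ is nonempty and bounded, then (c) holds without the factor $1+\|w\|$. In particular, $\zeta$ is bounded on every level set of $f$.*

(e) *If $S\ne\emptyset$, the gradient method with constant step size $0<\gamma\le\|A'\|^{-2}$ converges R-linearly to a point of $S'$ from every starting point.*

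*Proof* By joint monotonicity, the quadratic function $\langle F,G\rangle$ is convex. Symmetric Gaussian elimination writes it in polynomial time as

$$\sum_jd_j\ell_j(\zeta)^2+a^{\mathrm T}\zeta+a_0,$$

with rational data, linear forms $\ell_j$, and $d_j>0$. Consider the SOC system

$$\begin{gathered}t\ge0,\qquad F'\zeta+tF(0)\in\mathcal K,\qquad G'\zeta+tG(0)\in\mathcal K,\\ (t,\ell_j(\zeta),s_j)\in\mathcal P,\qquad \sum_jd_js_j+a^{\mathrm T}\zeta+a_0t\le0 .\end{gathered}$$

Rewrite it over copies of $\mathcal K^3$ as in the previous proof. Denote its variables by $\xi$ and its solution set by $\mathcal C$, and put $\mathcal C_1=\mathcal C\cap\{t=1\}$. Then $\mathcal C_1$ projects onto $S$, and it is bounded if $S$ is bounded.

Apply Theorem 5.1, let $r'$ be the residual of the new system, and let $f=\frac12r'^2$ with $t$ fixed at $1$. The vector $w$ consists of all variables other than $t$.

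(a) The function $f$ is half the squared distance from $A'w+b'$ to $\mathcal K'$. So it is convex, and its gradient $-A'^{\mathrm T}(-A'w-b')_+$ is Lipschitz with constant $\|A'\|^2$. The last assertion follows from Theorem 5.1(b).

(b) Let $d=\operatorname{dist}(\xi,\mathcal C)$, so that $d\le\kappa r'$. If $S=\emptyset$, then $t=0$ throughout $\mathcal C$. Hence $d\ge1$ and $f\ge1/(2\kappa^2)$.

(c) Fix $\xi^0\in\mathcal C_1$. Add $d\xi^0$ to the projection of $\xi$ onto $\mathcal C$, and call the result $\xi'$. Then $\xi'\in\mathcal C$ and $\|\xi-\xi'\|\le d(1+\|\xi^0\|)$. The $t$-coordinate $\theta$ of $\xi'$ lies in $[1,1+2d]$. The point $\tilde\xi=\xi'/\theta$ belongs to $\mathcal C_1$, and

$$\xi-\tilde\xi=\theta^{-1}(\xi-\xi')+(1-\theta^{-1})\xi=(\xi-\xi')+(\theta-1)\tilde\xi .$$

Consequently

$$\|\xi-\tilde\xi\|\le d\big(1+\|\xi^0\|+2\min\{\|\xi\|,\|\tilde\xi\|\}\big). \tag{15}$$

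By Lemma 2.1(b), as used in Step 4 above, $\operatorname{dist}(w,S')=O(r'+\|\xi-\tilde\xi\|)$. Together with (15) and $d\le\kappa r'$, this proves (c).

(d) In this case $\|\tilde\xi\|$ is bounded in (15). The assertion on level sets follows from $\operatorname{dist}(\zeta,S)\le\operatorname{dist}(w,S')$.

(e) The gradient step is nonexpansive and fixes the points of $S'$, so the iterates $w^k$ are bounded. By convexity and (c), there is $\beta>0$ with

$$f(w^k)\le\|\nabla f(w^k)\|\operatorname{dist}(w^k,S')\le\beta\|\nabla f(w^k)\|f(w^k)^{1/2}.$$

Therefore

$$f(w^{k+1})\le f(w^k)-\frac\gamma2\|\nabla f(w^k)\|^2\le\Big(1-\frac{\gamma}{2\beta^2}\Big)f(w^k).$$

Since $\|w^{k+1}-w^k\|=O(f(w^k)^{1/2})$, the iterates converge R-linearly to a zero of $f$. □

Theorem 5.1 also removes duality gaps, for all objective functions at once.

**Corollary 5.1** *Let the SOCP (2) be feasible, with $A,b$ rational. Let $B'(t,x,\omega)\in\mathcal K'$ be obtained by applying Theorem 5.1 to the system $Ax=tb$, $x\in\mathcal K$, $t\ge0$. For every real $c$ for which (2) has a finite value $\nu$, there is $y\in\mathcal K'$ with $B'^{\mathrm T}y=(-\nu,c,0)$. Thus the ordinary dual of the equivalent program*

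$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad B'(1,x,\omega)\in\mathcal K'$$

*attains the value $\nu$.*

*Proof* Let $\lambda=(-\nu,c,0)$. The form $\langle\lambda,\cdot\rangle=c^{\mathrm T}x-\nu t$ is nonnegative on $\mathcal C'$; when $t=0$, this holds because $x$ is a recession direction of the feasible set. Applying Theorem 5.1(c) at $-v$ gives

$$\langle\lambda,v\rangle\le\kappa\|\lambda\|\,\|(B'v)_+\|\qquad\forall\,v .$$

The right-hand side is the support function of the compact convex set $\{B'^{\mathrm T}y\mid y\in\mathcal K',\ \|y\|\le\kappa\|\lambda\|\}$. Hence this set contains $\lambda$. □

## 6 Final remarks

For second-order cone constraints with rational data, Hölder exponents, weak infeasibility and duality gaps can all be removed by a polynomial-time change of formulation which uses only second-order cones. Theorem 5.1 applies to any set given by a rational SOC representation, including systems of convex quadratic inequalities.

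The result concerns the exponent of the error bound and not its constant. The construction involves doubly exponentially small numbers, and we claim no useful bound on $\kappa$ or on the rate in Theorem 5.2(e). In particular, it does not give a polynomial-time algorithm for solving the SOCCP exactly. The system (6), which needs strong monotonicity and strict complementarity, is the natural candidate for numerical tests.

Rationality is what allows Lemma 2.3 to fix the parameters $k$ and $l$ in advance. We do not know whether, for arbitrary real data, there is an explicit construction using only second-order cones whose size depends on the dimensions alone. It would also be interesting to determine how many additional variables a smooth convex merit function needs in order to escape Proposition 3.1.
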